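# An Exponential Lower Bound for Exact Dual-guided Edge Localization with Budgeted Pruning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The HELLO solver of Xia, Ding, Liang, and Zhang computes optimal transport (OT) by alternating restricted solves, insertion of the largest dual violators of each row and column, and pruning to a memory budget. In exact arithmetic it is known to terminate. We show that this guarantee cannot be improved to a subexponential number of rounds. For every permitted budget up to a small constant fraction of all $n^2$ edges, we construct squared-Euclidean instances with $n$ points per side in $\mathbb R^{32}$ on which exact HELLO takes $2^{\Omega(n)}$ rounds. The target weights are uniform, and the source weights are arbitrarily close to uniform. The bound includes the hierarchical initialization. It holds for every subsample when the sampling ratio is below $1/2$, and with high probability otherwise. Without pruning, we prove that $2n-1$ updates suffice on every instance with nondegenerate marginals and generic costs. From a prescribed initial support, deleting edges only after $L$ consecutive slack rounds can still cost $2^{\Omega(n/L)}$ rounds.

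**Index Terms:** Optimal transport, active-support methods, column generation, lower bounds.

## I. Introduction

Discrete optimal transport between probability vectors $\mathbf a\in\mathbb R^m_{>0}$ and $\mathbf b\in\mathbb R^n_{>0}$ is the linear program

$$
\min\Big\{\sum_{i,j}c_{ij}X_{ij}:\ \mathbf X\ge0,\ \mathbf X\mathbf 1=\mathbf a,\ \mathbf X^\top\mathbf 1=\mathbf b\Big\}.
$$

It has $mn$ variables, but some optimal plan uses at most $m+n-1$ of them. Active-support methods search for these edges through a sequence of sparse restricted problems.

In this paper, we consider HELLO [1], which solves million-point instances on one GPU. Each refinement round scans all $mn$ costs, so its efficiency depends on the number of rounds being small. The convergence theorem of [1] shows that exact refinement stops because no active support can recur. We ask how much stronger a guarantee is possible.

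*Related work.* Three lines of work bear on this question.

Sparse OT solvers update their supports through geometry, pricing, or random mutation [2]–[5]. HELLO ranks edges by dual score both when inserting and when deleting them. We know of no published lower bound for this update.

For general linear programs, Clarkson's algorithms [6] use the fact that the set of *all* violated constraints meets an optimal basis. Our upper bound shows that, for generic OT, one violator per row already has this property.

Exponential lower bounds for the network simplex method go back to Zadeh [7], with a simpler counter due to Disser and Skutella [8]. These bounds count single pivots, whereas a HELLO round may insert linearly many edges and then optimizes over everything it has stored. Schurr and Szabó [9] treat methods that optimize over whole faces, but on abstract cube orientations. Our counter borrows the straight and crossed connections of [8]. It also borrows the idea of delaying profitable switches from lower bounds for strategy improvement [10], [11]; the construction in [11] uses a similar ladder of maximizing and minimizing nodes.

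*Our approach.* We make the restricted dual potentials display a binary counter that decreases by one per round. Changing any digit but the last requires two edges at once. Until that digit is due, each of the two is pruned just as the other is inserted. Further components fill the budget and prevent the initialization from finding useful edges.

Our contributions, all in exact arithmetic, are the following.

- *Linear bound without pruning.* For nondegenerate marginals and generic costs, every update inserts an edge of the optimal plan, so at most $m+n-1$ updates occur.
- *Exponential bound with pruning.* HELLO can require $2^{\Omega(n)}$ updates in dimension 32, even with a budget of $\Omega(n^2)$ edges. The exponent is optimal up to a factor $\log n$.
- *Age-based pruning.* From a prescribed initial support, a grace period of $o(n/\log n)$ rounds does not restore a polynomial bound.

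## II. Round Complexity of Dual-Guided Refinement

### A. The Refinement Framework

For potentials $(\mathbf f,\mathbf g)$, the *score* of an edge is $\sigma_{ij}=f_i+g_j-c_{ij}$. The edge is *violated*, *tight*, or *slack* when its score is positive, zero, or negative. Let $\mathcal B$ be the northwest-corner basis.

Take $m=n$ larger than the coarsest-scale threshold $\tau$. With tolerance $\varepsilon=0$, the finest level of HELLO [1, Algorithms 1–3] proceeds as follows.

1. *Initialization.* Sample $\lceil\rho n\rceil$ rows uniformly and renormalize their weights. Let $\mathbf g$ be an optimal target potential of this coarse problem, and put $f_i=\min_j(c_{ij}-g_j)$. The active support $\mathcal N_0$ consists of $\mathcal B$ and the $\kappa$ highest-scoring edges of each row and column.
2. *Restricted solve.* In round $t\ge0$, compute an optimal plan $\mathbf X_t$ and optimal potentials on $\mathcal N_t$. Stop if no edge is violated.
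3. *Update.* Let $\mathcal V_t$ contain the $\gamma$ largest violators of each row and column. Form $\mathcal N_{t+1}$ from $\mathcal N_t\cup\mathcal V_t$ by evicting lowest-scoring edges until at most $K=\lceil2\beta n\rceil$ remain. The *mandatory* edges $\mathcal B\cup\operatorname{supp}(\mathbf X_t)\cup\mathcal V_t$ are exempt.

Here $\gamma\ge1$ and $\beta\ge\gamma+2$. *Unpruned* refinement sets $\mathcal N_{t+1}=\mathcal N_t\cup\mathcal V_t$ instead.

The marginals are *nondegenerate* if $\mathbf a(I)=\mathbf b(J)$ only when $I,J$ are both empty or both full. Every feasible plan then has connected support. Hence each restricted dual is unique up to the usual constant shift, and the symbolic rule of [1] returns that dual. Following [1], a cost is *cycle-generic* if its alternating sum around every simple bipartite cycle is nonzero.

### B. Refinement without Pruning

**Theorem II.1 (Linear termination).** *Suppose the marginals are nondegenerate, and let $\mathcal E^\star$ be the set of tight edges of the full optimal dual. On any feasible active support, if some edge is violated, then $\mathcal V_t\cap\mathcal E^\star\ne\emptyset$. Unpruned refinement therefore makes at most $|\mathcal E^\star|$ updates. For cycle-generic costs, this is at most $m+n-1$.*

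The proof is in Appendix A. The first assertion also holds under pruning, so a slow run must keep discarding edges of $\mathcal E^\star$ that it has already found.

### C. Refinement with Budgeted Pruning

**Theorem II.2 (Exponential lower bound).** *For every $\rho\in(0,1)$ there are $\theta>0$ and $n_0$ with the following property. Let*

$$
n>\max\{n_0,\tau\},\quad 1\le\kappa\le\theta n,\quad \gamma\ge1,\quad \gamma+2\le\beta\le\theta n,\quad 0<\eta\le\tfrac13 .
$$

*There are nondegenerate marginals with $b_j=1/n$ and $|na_i-1|\le\eta$, and a nonempty open set of configurations of $n$ source and $n$ target points in $\mathbb R^{32}$, such that under the squared Euclidean cost:*

1. *exact HELLO makes at least $2^{\theta n}$ updates at the finest level;*
2. *unpruned refinement from the same initialization makes at least $\theta n$ updates, and at most $2n-1$ for almost every configuration in the set.*

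*These statements hold under every tie-breaking rule. They hold for every subsample if $\rho<1/2$, and with probability at least $1-e^{-\theta n}$ otherwise.*

For large $n$, this covers the default parameters $(\rho,\kappa,\gamma,\beta)=(0.25,16,2,10)$ of [1]. Appendix B converts near-uniform OT instances into networks, Appendix C constructs the counter, and Appendix D completes the proof.

**Remark II.3 (Sharpness).** Part 2 shows that Theorem II.1 has the right order. With pruning, the strict-descent lemma of [1] shows that each update lowers the restricted optimal value. That value is determined by one of the $n^{2n-2}$ spanning trees of $K_{n,n}$. The worst case thus lies between $2^{\Omega(n)}$ and $2^{O(n\log n)}$.

**Remark II.4 (Precision and scope).** The open set contains a configuration with rational $O(n)$-bit coordinates on which the relative dual-feasibility residual $\|\sigma_+\|_2/(1+\|c\|_2)$ stays above $n^{-O(1)}$ for exponentially many rounds. The instance depends on $K$, uses exponentially separated scales, and requires exact restricted solves. The theorem makes no claim about floating-point runs or typical data. We have not optimized the constants.

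## III. Beyond Score-Based Pruning

A common alternative in column generation deletes edges by age. The *$L$-aging rule* has no budget. It forms $\mathcal N_{t+1}$ from $\mathcal N_t\cup\mathcal V_t$ by deleting the edges outside $\mathcal B$ that were active and slack in each of the last $L$ rounds.

**Theorem III.1 (Lower bound for aging).** *Let $1\le L\le n/72$, $\gamma\ge1$, and $0<\eta\le1/3$. There are a squared-Euclidean instance in $\mathbb R^{32}$, with marginals as in Theorem II.2, and an initial support of $O(n)$ edges containing $\mathcal B$, from which exact refinement with the $L$-aging rule makes at least $2^{\lfloor n/(36L)\rfloor}$ updates.*

The proof is in Appendix E. The bound is superpolynomial when $L=o(n/\log n)$. When $L\ge2n$, Theorem II.1 shows that nondegenerate, cycle-generic instances finish before any edge is deleted.

## IV. Conclusion

On nondegenerate, cycle-generic instances, exact dual-guided refinement needs $\Theta(n)$ rounds in the worst case. Budgeted pruning raises this to $2^{\Omega(n)}$, even when the budget holds a small constant fraction of the cost matrix. Our construction does not settle the cases of exactly uniform source weights or of dimensions two and three.

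## Appendix A. Convergence Analysis without Pruning

*Proof of Theorem II.1.* Let $(\mathbf f^\star,\mathbf g^\star)$ be the full optimal dual. Shift the restricted dual so that $\max_j(g_j-g_j^\star)=0$, and define

$$
J=\{j:g_j=g_j^\star\},\qquad I=\{i:(i,j)\in\mathcal E^\star\text{ for some }j\in J\}.
$$

For every edge,

$$
g_j-c_{ij}\le g_j^\star-c_{ij}\le-f_i^\star,
$$

with equality throughout exactly when $j\in J$ and $(i,j)\in\mathcal E^\star$. The highest-scoring edges of a row $i\in I$ are therefore precisely its $\mathcal E^\star$-edges into $J$. If such a row contains a violator, then $\mathcal V_t$ meets $\mathcal E^\star$.

Suppose that no row of $I$ contains a violator. The support edges of $\mathbf X_t$ in these rows are tight, hence highest-scoring, and so end in $J$. Thus $\mathbf a(I)\le\mathbf b(J)$. A full optimal plan is supported on $\mathcal E^\star$, which gives $\mathbf b(J)\le\mathbf a(I)$. Since $J\neq\emptyset$, nondegeneracy forces $I=[m]$, and no edge is violated.

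Violators are inactive, so each unpruned update adds a new element of $\mathcal E^\star$. A cycle of tight edges has alternating cost zero. For cycle-generic costs, $\mathcal E^\star$ is therefore a forest. ∎

## Appendix B. Near-Uniform OT as a Network Problem

We identify row $v$ and column $v$ with a *node* $v\in[n]$. An edge $(u,v)$ with $u\ne v$ is an *arc* $u\to v$, and all diagonal costs are zero. A vector $y$ represents the potentials $(y,-y)$, so

$$
\sigma_{uv}=y(u)-y(v)-c_{uv}.
$$

Fix a root $o$, which outranks all other nodes. Rank the others as $v_1,\dots,v_{n-1}$, from highest to lowest, and label each a *max node* or a *min node*. Set $\delta(v_i)=-\eta2^{-i}$ for max nodes and $\delta(v_i)=\eta2^{-i}$ for min nodes. Choose $\delta(o)$ to make the total zero, and put

$$
a_v=\frac{1+\delta(v)}n,\qquad b_v=\frac1n .
$$

If $U$ is nonempty and $o\notin U$, then $\delta(U)$ has the sign of its highest-ranked term. By complementation, $0<|\delta(U)|<\eta$ for every nonempty proper subset $U$. The marginals are therefore nondegenerate.

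The basis $\mathcal B$ consists of the diagonal and one arc between each pair of consecutive nodes. This arc is $i\to i+1$ if $\delta(\{1,\dots,i\})>0$, and $i+1\to i$ otherwise.

Call $y$ *feasible* on $\mathcal N$ if $y(o)=0$ and no edge of $\mathcal N$ is violated. A max node is *anchored* if a directed path of tight arcs of $\mathcal N$ leads to it from a higher-ranked node. A min node is anchored if such a path leads from it to a higher-ranked node.

**Lemma B.1 (Dual certificate).** *Suppose some vector is feasible on all edges, and let $\mathcal N\supseteq\mathcal B$. Exactly one vector $y$ is feasible on $\mathcal N$ and anchors every nonroot node. The restricted dual is $(y,-y)$.*

*Proof.* Maximize $\sum_v\delta(v)y(v)$ over vectors feasible on $\mathcal N$. This problem is feasible, and weak duality with the northwest-corner plan bounds it.

Suppose a max node $v$ is not anchored at a maximizer. Let $U$ consist of $v$ and all nodes with a tight path to $v$. Then $v$ has the highest rank in $U$, so $\delta(U)<0$. No tight arc of $\mathcal N$ enters $U$. Slightly lowering $y$ on $U$ thus preserves feasibility and increases the objective, a contradiction. Min nodes are symmetric. This proves existence.

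Now let $y$ be feasible and anchor every nonroot node. Take the other end of the anchoring path of $v$ as its parent, and let $U_v$ consist of $v$ and its descendants. Send $|\delta(U_v)|$ units along that path. Since $\delta(U_v)$ has the sign of $\delta(v)$, the resulting flow has net outflow $\delta$.

After cancelling directed cycles, the inflow at each node is at most the total positive supply, which is below $1$. Put one minus the inflow on the diagonal and divide by $n$. This gives a feasible plan on tight edges of $\mathcal N$, so $(y,-y)$ is optimal. Uniqueness follows from nondegeneracy. ∎

## Appendix C. A Binary Counter in the Dual Potentials

Fix $k\ge2$ and put $P_j=2^{k-j}$. A *counter* is attached to two external nodes $h_0,\bar h_0$. Level $j\in[k]$ has a max node $h_j$ and a min node $\bar h_j$. Its *inputs* are $h_{j-1}$ and $\bar h_{j-1}$.

The upper half of the counter is defined as follows.

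- For $j<k$, each input $u$ has a max node $\hat u$, called its *relay*. There are an *input arc* $u\to\hat u$ of cost $-1$, a *clock arc* $h_k\to\hat u$ of cost $0$, and an *output arc* $\hat u\to h_j$ of cost $P_j+1$.
- For $j=k$, each input $u$ has an arc $u\to h_k$ of cost $1$.

The lower half is the mirror image: exchange every $h_j$ with $\bar h_j$, use new min nodes as relays, reverse the arcs, and keep their costs. The counter has $6k-4$ nodes and $12k-8$ arcs. The pairs $h_j,\bar h_j$ decrease in rank with $j\ge0$, and all outrank the relays.

A *state* is an integer $s=\sum_{j=0}^kw_jP_j\in[0,2^k]$ with binary digits $w_j$. Given $\mu\in\mathbb R$ and $A_0\ge2^{k+1}$, set $A_j=A_{j-1}+(2w_j-1)P_j$, so that $A_j>2^k$. For $0\le j\le k$, define

$$
y(h_j)=\mu+(-1)^{w_j}A_j,\qquad y(\bar h_j)=\mu-(-1)^{w_j}A_j. \tag{1}
$$

The *selected* input $u$ of level $j$ is $h_{j-1}$ if $w_j=w_{j-1}$, and $\bar h_{j-1}$ otherwise. It satisfies $y(h_j)=y(u)-P_j$. Its relay receives the potential $y(u)+1$. The other, *idle*, relay receives $y(h_k)$. The lower relays receive the reflections of these values about $\mu$.

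Let $S_s$ be the set of counter arcs with nonnegative score in state $s$.

**Lemma C.1 (Counter properties).**

1. *The sign of each score depends only on $s$. Negative scores are at most $-1$.*
2. *The tight arcs anchor all counter nodes.*
3. *Each violated arc is either the only violated arc entering $h_k$ or some relay, or the only one leaving $\bar h_k$ or some relay.*
4. *For $s\ge1$, no arc of $S_s$ is violated in state $s-1$, and every arc tight in state $s-1$ lies in $S_s$.*
5. *If $0<s<2^k$, some score is at least $2^{k+1}$. In states $0$ and $2^k$, no arc is violated and exactly $6k-4$ are tight. Moreover, $S_{2^k}\subseteq S_{2^k-1}$.*

*Proof.* Mirror arcs have equal scores, so consider the upper half and take $\mu=0$.

Fix $j<k$. Write $P=P_j$, $A=A_{j-1}$, and $e=(s\bmod2P)-P$. Then $w_j=1$ exactly when $e\ge0$. Since $\sum_{i\ge j}(2w_i-1)P_i=2e+1$ and $P$ is even,

$$
y(h_k)=(-1)^e(A+2e+1).
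$$

Three arcs are tight by definition: the input and output arcs of the selected relay, and the clock arc of the idle relay. They anchor $h_j$ and both relays. The selected input has potential $-A$ if $e\ge0$ and $A$ if $e<0$. Substitution gives the other three scores.

| Case | Selected clock arc and idle output arc | Idle input arc |
|---|---|---|
| $e>0$, odd | $-2e-2$ | $2A+2e+2$ |
| $e\ge0$, even | $2A+2e$ | $-2e$ |
| $e<0$, odd | $-2A-2e-2$ | $2e+2$ |
| $e<0$, even | $2e$ | $-2A-2e$ |

At level $k$, the selected arc is tight and anchors $h_k$. The other arc has score $-2(-1)^{w_k}A_{k-1}$.

These values prove parts 1 and 2 and the first two sentences of part 5. For part 3, each upper relay has one outgoing arc. Each upper relay and $h_k$ have two incoming arcs, one of which is tight.

For part 4, we follow level $j<k$ as $s$ decreases by one. Signs refer to the two score columns of the table.

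- If $e>0$, the selected input is unchanged and $e$ drops by one. The signs change from $(-,+)$ to $(+,-)$ or $(+,0)$, or from $(+,-)$ to $(-,+)$.
- If $e=0$, all six arcs lie in $S_s$. The next value is $e=-1$, where none is violated.
- If $-P<e<0$, the selected input is unchanged and the new signs are $(-,-)$.
- If $e=-P$, both $w_{j-1}$ and $w_j$ flip, so the selected input is unchanged. The next value is $e=P-1$, and the signs change from $(-,-)$ to $(-,+)$.

Part 4 holds in each case. At level $k$, if $s$ is odd, both arcs lie in $S_s$ and neither is violated in state $s-1$. If $s$ is even, only the selected arc lies in $S_s$, and it remains the only tight arc.

Finally, all digits flip between states $2^k$ and $2^k-1$. No selected input changes, which gives the inclusion in part 5. ∎

## Appendix D. Analysis of Refinement with Budgeted Pruning

### A. The Instance

Let $\zeta=(1-2\rho)/2$ if $\rho<1/2$, and $\zeta=(1-\rho)^2/8$ otherwise. Put

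$$
k=\lfloor\zeta\rho n/824\rfloor,\qquad M=2^{k+2},\qquad \ell=122k,\qquad \Gamma=8nM .
$$

Taking $\theta$ small and $n_0$ large ensures

$$
k\ge\max\{8,\theta n\},\qquad K\le24k^2,\qquad \kappa\le\zeta\rho n/4 .
$$

In particular, $\ell\le M$.

*Nodes.* The *frame* consists of the root and the following max nodes: a fuse $p_1,\dots,p_\ell$, storage nodes $q_1,\dots,q_{24k}$, a switch $o'$, and a reservoir $r_1,\dots,r_R$.

The remaining nodes are *light*. They form two counters, attached to $(h_0,\bar h_0)=(p_\ell,o)$ and $(h_0',\bar h_0')=(p_\ell,o')$, and $48k$ max nodes called *buffers*. Frame nodes outrank counter nodes, which outrank buffers. At most $206k$ nodes lie outside the reservoir, and $R$ brings the total to $n$.

*Basis.* List the nodes in the order

$$
\text{light nodes},\ o',\ q_{24k},\dots,q_1,\ o,\ p_\ell,\dots,p_1,\ r_1,\dots,r_R .
$$

The light nodes begin with $h_k,h_k',\bar h_k$. Each further counter node is preceded by a buffer, and the unused buffers come last. By Appendix B, the basis contains the paths

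$$
o\to q_1\to\dots\to q_{24k}\to o',\qquad o\to p_\ell\to\dots\to p_1\to r_1\to\dots\to r_R .
$$

Give $o\to p_\ell$ cost $2M$, each $p_{i+1}\to p_i$ cost $1$, and the other arcs of these paths cost $0$. The remaining arcs of $\mathcal B$ touch light nodes. We call them *links* and give them cost $\Gamma$.

*Further arcs.* Besides the counter arcs, we use the following arcs. The node order ensures that none of these, and no counter arc, lies in $\mathcal B$.

| Type | Arc | Cost |
|---|---|---|
| Fuse | $o\to p_1$ | $-2M$ |
| Fuse | $p_{i-1}\to p_i$ for $2\le i\le\ell$ | $0$ |
| Switch | $p_{120k+1}\to o'$ | $2M-\frac12$ |
| Storage | $p_{\ell-i}\to q_j$ | $2M-\frac1{8i}$ |
| Buffer | $h_k\to v$ for each buffer $v$ | $0$ |
| Buffer | $h_k'\to v$ for each buffer $v$ | $\frac14$ |

Storage arcs are included for the first $H=K-2n-218k$ pairs $(i,j)\in[k]\times[24k]$ in lexicographic order. Since $6n\le K\le24k^2$ and $n\ge206k$, we have $24k\le H\le24k^2$.

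Let $\mathcal G$ consist of $\mathcal B$ and the arcs in the table. Then

$$
|\mathcal G|=(2n-1)+122k+1+H+96k=K. \tag{2}
$$

The edges of $\mathcal G$ and the counter arcs are *prescribed*. Every other edge is a *filler* and will cost at least $4n\Gamma$.

For the hypothesis of Lemma B.1, set

$$
y(p_i)=y(r_i)=2M,\qquad y(q_j)=\tfrac18,\qquad y(o')=\tfrac12. \tag{3}
$$

Put both counters in state $0$ and every buffer at $y(h_k)$. This vector violates no edge. It and all explicit potential vectors below have entries in $[-3M,3M]$, so links are slack for them.

### B. Euclidean Realization

**Lemma D.1 (Low-rank completion).** *The filler costs can be chosen so that the cost matrix has rank at most 29. Moreover, for some $C\ge4n\Gamma$, every edge with an end outside the reservoir has $|c_{uv}|\le C$, and*

$$
c(r_i,r_j)=2C(j-i)(j-i-1). \tag{4}
$$

*Proof.* We use the squared-product polynomials familiar from cyclic polytopes. Suppose a row has prescribed entries at a set $Z\subseteq[n]$ of at most $\Delta$ positions. Let $Q$ interpolate these entries, and define the row by

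$$
x\longmapsto Q(x)+\Big(4n\Gamma+\max_{[n]}|Q|\Big)\prod_{z\in Z}(x-z)^2 .
$$

The prescribed entries are correct, and all others are at least $4n\Gamma$. Rows of this form span a space of dimension at most $2\Delta+1$.

Set aside $h_k$, $h_k'$, and the storage tail $p_{\ell-i}$ with the largest $i$. Completing these rows with the constant $4n\Gamma$ contributes rank at most 3.

Each other storage tail has the same cost to all storage nodes. Treating the storage columns as one position gives $\Delta=4$, hence rank at most 9.

Each remaining row outside the reservoir has a diagonal entry, at most two basis arcs, and at most three other prescribed arcs. These rows have $\Delta=6$ and contribute rank at most 13.

Let $C\ge4n\Gamma$ bound the absolute values chosen so far. Complete the reservoir rows by (4), and by $4n\Gamma$ in the other columns. They contribute rank at most 4. ∎

Write $c_{uv}=\langle\boldsymbol\alpha_u,\boldsymbol\omega_v\rangle$ with factors in $\mathbb R^{32}$. As in the low-rank reduction of [1], take source points $\boldsymbol\alpha_u$ and target points $-\boldsymbol\omega_v/2$. Their squared distances differ from $c_{uv}$ by a row term and a column term. These terms are absorbed into the potentials and change no score, so it suffices to analyze $c$.

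### C. The Hierarchical Initialization

**Lemma D.2 (Initial support).** *With the probability stated in Theorem II.2, the only prescribed edges in $\mathcal N_0$ are those of $\mathcal B$.*

*Proof.* Call column $r_j$, $j\ge2$, *isolated* if neither row $r_{j-1}$ nor row $r_j$ is sampled. We first show that at least $\zeta n$ columns are isolated.

If $\rho<1/2$, their number is at least $R-1-2\lceil\rho n\rceil\ge\zeta n$ for large $n$.

Otherwise, take at least $n/3$ disjoint consecutive reservoir pairs. If rows are sampled independently with probability $\lceil\rho n\rceil/n$, the expected number of unsampled pairs is at least $2\zeta n$ for large $n$. By Hoeffding's inequality, fewer than $\zeta n$ occur with probability $e^{-\Omega(n)}$. The sample size $\lceil\rho n\rceil$ is the most likely one, so conditioning on it multiplies this probability by at most $n+1$.

Each sampled row has renormalized weight at most $2/(\rho n)$. Rows outside the reservoir thus carry at most $412k/(\rho n)\le\zeta/2$ in total. To serve the isolated columns, an optimal coarse plan must put mass at least $\zeta/2$ on fillers inside the reservoir. These support edges occupy at least $\zeta\rho n/4\ge\kappa$ rows and at least $\zeta n/2\ge\kappa$ columns.

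Let $(u,v)$ be one of them. It has initial score $0$ and cost at least $4C$. For any nodes $x,x'$ outside the reservoir,

$$
\sigma_{xv}+\sigma_{ux'}-\sigma_{xx'}=c_{xx'}+c_{uv}-c_{xv}-c_{ux'}\ge C>0. \tag{5}
$$

All initial scores are nonpositive, so both $\sigma_{xv}$ and $\sigma_{ux'}$ exceed $\sigma_{xx'}$. Thus $(x,x')$ scores below $\kappa$ edges of its row and $\kappa$ edges of its column. Every prescribed edge outside $\mathcal B$ has this form. ∎

### D. Filling the Budget

We begin with three observations.

*Fillers can be ignored.* Let $\mathcal N\supseteq\mathcal B$. The dual on its prescribed edges has a connected tight graph, so its entries differ by at most $n\Gamma$. Prescribed edges then have score at least $-(n+1)\Gamma$, and fillers have score at most $-3n\Gamma$. Hence fillers do not affect the dual, are never mandatory, and are evicted first. From now on, $\mathcal N_t$ denotes only the prescribed active edges.

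*Frame potentials are negative distances.* Induction on rank in Lemma B.1 gives a tight path from $o$ to every frame node $v$. By feasibility, $-y(v)$ is the least cost of an active path from $o$ to $v$.

Such a shortest path stays in the frame. Indeed, $\mathcal B$ supplies a path of cost at most $3M$, while a simple path through a link costs at least $\Gamma-2Mn>3M$. A path that leaves the frame without using links enters the light max nodes and cannot leave them.

*The two counters drive the buffers.* Suppose both counters are in state $s$. By (1),

$$
y(h_k')-y(h_k)=\begin{cases}y(o'),&s=2^k\text{ or }s\text{ odd},\\0,&\text{otherwise}.\end{cases} \tag{6}
$$

Below, $y(o')$ is $0$ or $1/2$, so the scores of the two arcs into a buffer differ by $1/4$. Call the higher one *leading* and the other *trailing*. We always place a buffer at the least potential that its active buffer arcs allow. If both are active, the trailing arc has score $-1/4$. If only the trailing arc is active, the leading arc is the sole violator in its column.

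Let $\Sigma_s$ be the union of the sets $S_s$ of both counters. Note that $|\Sigma_s|<24k$.

**Lemma D.3 (Loading).** *Suppose $\mathcal N_0=\mathcal B$. Every round $t\le\ell-1$ has a violator, and no prescribed edge is evicted in rounds $t<\ell-1$. In round $\ell-1$, both counters are in state $2^k$, all buffer arcs are active, and*

$$
\mathcal N_{\ell-1}\cup\mathcal V_{\ell-1}\supseteq\mathcal G\cup\Sigma_{2^k}.
$$

*Proof.* Put $p_0=o$. We prove by induction on $t$ that the active fuse, switch, and storage arcs are exactly those with tails $p_0,\dots,p_{t-1}$. Under this hypothesis, the distance formula gives

$$
y(p_i)=\begin{cases}2M,&1\le i\le t,\\-2M-(\ell-i),&i>t,\end{cases}
\qquad
y(o')=\begin{cases}0,&t\le120k+1,\\ \tfrac12,&t\ge120k+2,\end{cases}
$$

and $0\le y(q_j)<1/(8(\ell-t))$. Among the inactive arcs of these three types, those with tail $p_t$ are violated and all others are slack. The violated ones lie in distinct columns. They are therefore all inserted, provided that no counter arc into $o'$ or $p_\ell$ competes with them.

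For $t<\ell-1$, the set $\mathcal N_t\cup\mathcal V_t$ omits the $24k$ storage arcs from $p_{\ell-1}$. There are fewer than $24k$ counter arcs. By (2), no prescribed edge is evicted.

For $t\le120k$, the only violated frame arc enters $p_{t+1}\ne p_\ell$, so there is no competition. Whenever a counter or buffer arc is violated in such a round, the largest violator of its column is a counter or buffer arc and is inserted. There are fewer than $120k$ such arcs. Hence none is violated in some round $t_0\le120k$.

The dual of round $t_0$ remains the dual after all counter and buffer arcs are added. Consider the vector with the same frame values, both counters in state $2^k$, and the buffers at $y(h_k)$. It is feasible on the enlarged support and anchors every node. By Lemma B.1, the two vectors agree.

By Lemma C.1(5), the number of tight arcs touching light nodes equals the number of light nodes. The active tight arcs connect every light node to the frame, so all these tight arcs are active. In particular, $\Sigma_{2^k}\subseteq\mathcal N_{t_0}$.

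In every later round up to $\ell-1$, Lemma B.1 again places both counters in state $2^k$ relative to their current inputs. No counter arc is violated, which completes the induction.

The buffer arcs from $h_k$ are active from round $t_0$. By (6), those from $h_k'$ lead in round $120k+2$, and so are active from round $120k+3\le\ell-1$. ∎

### E. Counting

**Lemma D.4 (One decrement per round).** *Suppose $\mathcal N_0=\mathcal B$. For $1\le s\le2^k$, both counters are in state $s$ in round $t=\ell-1+2^k-s$. Moreover,*

$$
\mathcal N_{t+1}=(\mathcal G\setminus D_s)\cup\Sigma_s, \tag{7}
$$

*where $D_s$ consists of $|\Sigma_s|$ buffer arcs that trail in state $s$.*

*Proof.* We use descending induction on $s$. Once the counters are known to be in state $s$, the edges of $\mathcal N_t\cup\mathcal V_t$ fall into three classes, listed in order of eviction:

1. counter arcs outside $\Sigma_s$, with score at most $-1$;
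2. trailing arcs of buffers with both arcs active, with score $-1/4$;
3. all other edges, which are mandatory or have score above $-1/8$.

For $s=2^k$, Lemma D.3 gives the state and shows that $\mathcal G\cup\Sigma_s$ is present. This set has $K+|\Sigma_s|$ edges, and class 2 has $48k$. Pruning therefore removes all of class 1 and $|\Sigma_s|$ edges of class 2, which is (7).

Let $s<2^k$ and assume (7) for $s+1$. All prescribed frame arcs are active, so the frame has the values (3). By Lemma C.1(2) and (4), state $s$ is feasible on $\Sigma_{s+1}$ and anchors the counters. Lemma B.1 identifies it as the dual. Its tight counter arcs are active, and its violated counter arcs are inserted by Lemma C.1(3). Thus $\Sigma_s\subseteq\mathcal N_t\cup\mathcal V_t$.

If $s=2^k-1$, then $\Sigma_{s+1}\subseteq\Sigma_s$, and by (6) the same buffer arcs trail as before. Hence

$$
\mathcal N_t\cup\mathcal V_t=(\mathcal G\setminus D_{s+1})\cup\Sigma_s .
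$$

Pruning removes $|\Sigma_s|-|\Sigma_{s+1}|$ further trailing arcs, giving (7).

If $s<2^k-1$, then by (6) the leading and trailing arcs have exchanged roles. Every arc of $D_{s+1}$ is violated and inserted, so all of $\mathcal G\cup\Sigma_s$ is present. Class 2 has $48k-|D_{s+1}|>|\Sigma_s|$ edges. Pruning again removes class 1 and $|\Sigma_s|$ edges of class 2. ∎

### F. Proof of the Main Theorem

*Proof of Theorem II.2.* By Lemmas D.2–D.4 and C.1(5), each of the states $2^k,\dots,1$ occurs in a round with a violator. HELLO therefore makes at least $2^k\ge2^{\theta n}$ updates. Lemma D.3 applies equally without pruning and gives at least $\ell\ge\theta n$ updates.

We next pass to an open set, keeping the marginals fixed. On each support containing $\mathcal B$, the normalized dual depends continuously on the costs: it is unique and locally bounded, and limits of optimal primal–dual pairs are optimal. There are finitely many supports. Every sufficiently small cost perturbation thus preserves all strict comparisons between restricted scores, and between these scores and zero. It also preserves the positivity in (5).

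A perturbed run consequently follows the unperturbed rules with some tie-breaking, except that it may also insert inactive edges whose unperturbed score is zero. In the run above, such edges occur only among counter and buffer arcs before round $t_0$. Inserting them does not affect the proof of Lemma D.3. Both lower bounds therefore hold in a neighborhood of the configuration.

Each alternating cycle sum is a nonzero polynomial in the point coordinates. Almost every configuration is thus cycle-generic, and Theorem II.1 gives the bound $2n-1$. ∎

For Remark II.4, the factors in Lemma D.1 can be taken rational, with $O(n)$ bits and magnitudes at most $n^{O(1)}M$ and $n^{O(1)}$. Rescaling them by $2^{-\lfloor k/2\rfloor}$ and $2^{\lfloor k/2\rfloor}$ makes all squared distances at most $n^{O(1)}M$. Every state $0<s<2^k$ has a score of at least $M/2$.

## Appendix E. Additional Details for Age-Based Pruning

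*Proof of Theorem III.1.* Put $k=\lfloor n/(36L)\rfloor\ge2$, $M=2^{k+2}$, and $\Gamma=8nM$. Take one counter with $\bar h_0=o$. Let $h_0$ be a max node with an arc $o\to h_0$ of cost $-2M$. Call these nodes *original*.

Replace each counter arc $u\to v$ by a path

$$
u\to u_1\to\dots\to u_L\to v
$$

through new max nodes, ranked below all original nodes. The first arc keeps the old cost, and the others cost zero. Add *return arcs* $v\to u_i$ of cost $1-i/(L+1)$. An active return arc bounds $y(u_i)$ below by its *floor*, $y(v)-1+i/(L+1)$.

This uses at most $18kL\le n/2$ nodes. The others are padding max nodes, each with a zero-cost arc from $o$. List $o$ and $\bar h_k$ first, and precede every further nonpadding node by a padding node. No arc of $\mathcal B$ has then been assigned a cost, and we give each cost $\Gamma$.

Each nonoriginal row has at most four prescribed entries. So does each column of the submatrix formed by the original rows. Applying the interpolation of Lemma D.1 to these rows and columns gives rank at most 18, with filler costs at least $4n\Gamma$. The cost therefore has a realization in $\mathbb R^{32}$. Basis arcs and fillers are slack for all vectors below.

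For the hypothesis of Lemma B.1, take state $0$, with $y(h_0)=2M$ and padding potentials zero. Put $y(u_i)=y(v)$ on the paths of tight counter arcs, and use the floors on all other paths. No edge is violated.

Call a path *closed* if all its $L+1$ arcs are active. Call it *open* if none of them is active and all its return arcs are. We show that the run consists of phases $s=2^k-1,\dots,1$, each lasting $L+1$ rounds. At the start of phase $s$, the paths of $S_{s+1}$ are closed and all others are open. Choose the initial support accordingly, adding $\mathcal B$ and the arcs from $o$ to $h_0$ and to the padding nodes.

During phase $s$, put the original nodes in state $s$, and each $u_i$ at the least value that its active incoming arcs allow. Let $\sigma$ be the score of the replaced arc in state $s$. Lemma C.1(1) and (4) leave four cases.

- *Closed, $\sigma=0$.* Every $u_i$ has potential $y(v)$. The path is tight and stays closed.
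- *Closed, $\sigma\le-1$.* A node $u_i$ is at its floor if its return arc is active, and below it otherwise. The missing return arcs are inserted in the first round. For the next $L$ rounds all nodes are at their floors and all path arcs are slack. The path ends the phase open.
- *Open, $\sigma\le-1$.* All nodes are at their floors, no arc is violated, and the path stays open.
- *Open, $\sigma>0$.* In round $i$ of the phase, the first $i-1$ path arcs are active and tight, and the $i$th is violated and inserted. The later nodes remain at their floors. The path closes after $L+1$ rounds.

Each inserted arc is the sole violator in the column or the row of some $u_i$, so these insertions occur for every $\gamma\ge1$. In every round, the stated vector is feasible and anchors all nodes, so it is the dual by Lemma B.1.

At the end of the phase, the paths of $S_s$ are closed and all others are open, which completes the induction. By Lemma C.1(5), the fourth case occurs in every phase. The run therefore makes at least $(L+1)(2^k-1)\ge2^k$ updates. ∎
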